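# Missing k Observations in Gossip-Based Change Detection: Large Deviation Exponents on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the distributed change detector of Li, Kar, Alsaadi and Cui, $N$ sensors swap observations between samples. The probability that a sensor misses some observation decays exponentially in the mean number of rounds. We ask for the exponent of missing $k$ observations, which is an eigenvalue of a matrix of order $\binom{N-1}{k}$. When links fire independently, we show that on every network it lies between $4/\pi^2$ and $1$ times the value of a convex program in $N-1$ variables. Both constants are best possible. We then give a necessary and sufficient condition for the ratio to tend to one. The program is the discrete form of a formula predicted for lattice gases, but our result needs no lattice, scaling limit or regularity. Finally, we show that these exponents determine the optimal Bayes risk when signal energy and communication grow together, and we find the exact threshold up to which a sensor attains the centralized risk exponent.

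**Index Terms**—Quickest change detection, random gossip, large deviations, exclusion process, electrical networks.

## I. Introduction

A sensor that runs its own change detector depends on the data that reach it before the next sample is due. Li, Kar, Alsaadi and Cui [1] proposed a scheme in which sensors repeatedly swap the observations they hold, and each applies Shiryaev's test to those that have passed through it. Their analysis has two layers. The first lets the false alarm probability vanish at a fixed mean number $\gamma$ of rounds. The second lets $\gamma$ grow, and shows that missing at least one observation is exponentially unlikely.

How unlikely is it to miss $k$ observations? Call the exponent $I_k$. When observations are very informative, a rare loss of many can cause more errors than a less rare loss of one, so $I_1$ alone does not describe the detector. A step in the proof of [1, Theorem 4] bounds the probability of a missing set from below as if arrivals were independent, which would give $I_k\le kI_1$. That theorem needs only $k=1$ and is unaffected. We show that for independently firing links the inequality is typically reversed.

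The missing observations move as a symmetric exclusion process with a sink. Liggett's correlation inequality [2] gives $I_k\ge kI_1$, and Garban [3] used that inequality to bound the set of observations reaching a site of an infinite transient graph. For lattice gases in Euclidean domains, macroscopic fluctuation theory predicts survival exponents from a variational problem in the variable $\arcsin\sqrt{\text{density}}$ [4], [5]. A related universality prediction appears in [6].

The sharp rigorous results known to us use the lattice. They include the large deviation principle of [7] and the arcsine rate function for occupation times in $\mathbb Z^2$ [8]. On weighted graphs, [9] provides a coarse-graining estimate in terms of effective resistance.

The variational functional is therefore not ours. Our main contribution is Theorem 3, which proves a two-sided error bound for it on every finite weighted graph and identifies exactly when it is asymptotically correct. The proof replaces spatial coarse-graining by an inequality along the paths of an electrical current. Splitting a network along its current is a classical idea [10].

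Section II fixes the model and Section III establishes the exponents. Section IV proves the main theorem, and Section V applies the exponents to detection. Section VI gives examples and Section VII concludes.

## II. System Setup

### A. Gossip

Let $V$ be a set of $N\ge2$ sensors. Fix $i\in V$, and put $W=V\setminus\{i\}$ and $n=N-1$. At the start of a sampling period, each sensor holds its own observation. A Poisson number of rounds with mean $\gamma$ follows. In each round an independent random matching $\mathbf A$, with a fixed distribution, is drawn, and matched sensors swap the observations they currently hold. Let $U\subseteq W$ be the set of sensors whose observations never visit $i$ during the period. This is the complement of the set $O^i$ of [1].

We place the rounds at the points of a unit-rate Poisson process on $[0,\gamma]$. The link $e=xy$ then fires at rate $c_e=\bar{\mathbf A}_{xy}$, where $\bar{\mathbf A}=\mathbb E\mathbf A$. Only pairs with $c_e>0$ are called links, and the network is assumed connected. Write $c_{\min}$ for the smallest link rate and $r=\sum_{x\in W}c_{xi}$.

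The protocol is *asynchronous* if the links fire independently, as in standard pairwise gossip [11]. Any given rates can be realized in this way, using single-link matchings and a mean of $\gamma\sum_ec_e$ rounds.

### B. A Convex Program

For $f:V\to\mathbb R$, let $\mathcal E(f)=\sum_{e=xy}c_e(f_x-f_y)^2$, with each link counted once. For $0\le s\le n$, define

$$J(s)=\min\Big\{\mathcal E(\theta):\ \theta\in[0,\tfrac\pi2]^V,\ \theta_i=0,\ \sum_x\sin^2\theta_x=s\Big\}.\tag{1}$$

Allowing real values of $\theta$ changes nothing, because $t\mapsto\arcsin|\sin t|$ is 1-Lipschitz.

In the variables $p_x=\sin^2\theta_x$ the constraint is linear, and

$$(\theta_x-\theta_y)^2=\arccos^2\Big(\sqrt{p_xp_y}+\sqrt{(1-p_x)(1-p_y)}\Big).$$

This is a convex decreasing function of a concave function. Hence (1) is a convex program and $J$ is convex. Since $J(0)=0$ and $J(s)>0$ for $s>0$, it is also increasing.

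## III. Large Deviation Exponents for Missing Observations

**Theorem 1.** For every protocol there are numbers $0=I_0<I_1\le\dots\le I_n$ such that, for all $\gamma$,

$$\binom nk^{-1}e^{-\gamma I_k}\le\mathbb P(|U|\ge k)\le\binom nk e^{-\gamma I_k}.\tag{2}$$

Moreover, $I_1=\min\{\mathcal E(f):f_i=0,\ \sum_xf_x^2=1\}$. Among protocols with the same link rates, the asynchronous one maximizes every $I_k$.

Thus $I_1$ depends only on $\bar{\mathbf A}$, while synchronizing links can only lower the other exponents.

*Proof:* The positions of $k$ given observations form a Markov chain on the $k$-subsets of $V$. Its generator is symmetric, with Dirichlet form

$$\mathcal Q(\psi)=\mathbb E\langle\psi,\psi-\psi\circ\mathbf A\rangle.$$

Kill the chain when its state contains $i$, and call the resulting generator $-H_k$. Let $I_k$ be the least eigenvalue of $H_k$. It is the minimum of $\mathcal Q$ over unit vectors supported on the $k$-subsets of $W$. We have

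$$B_k:=\mathbb E\binom{|U|}{k}=\sum_{|S|=k}\mathbb P(S\subseteq U)=\langle\mathbf 1,e^{-\gamma H_k}\mathbf 1\rangle.$$

A minimizer $\psi$ can be taken nonnegative, so $\langle\mathbf 1,\psi\rangle\ge1$. Therefore

$$e^{-\gamma I_k}\le B_k\le\binom nke^{-\gamma I_k}.\tag{3}$$

Since $\mathbb P(|U|\ge k)\le B_k\le\binom nk\mathbb P(|U|\ge k)$, we obtain (2), and with it monotonicity in $k$. For $k=1$ we have $\mathcal Q=\mathcal E$, and connectivity gives $I_1>0$.

The swaps $\sigma_e$ along the links of a matching act as commuting symmetric involutions. Diagonalizing them simultaneously gives $1-\prod_e\sigma_e\preceq\sum_e(1-\sigma_e)$. Averaging over the matching bounds $\mathcal Q$ by the asynchronous form $\sum_ec_e\langle\psi,(1-\sigma_e)\psi\rangle$. ∎

Until the end of Section IV, the protocol is asynchronous. For a probability measure $\mu$ on subsets $S$ of $V$, put

$$p_x=\mu(x\in S),\qquad m_{xy}=\mu(x,y\in S),\qquad\varphi_x=\arcsin\sqrt{p_x}.$$

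For $e=xy$, define $a_e\in[0,1]$ by

$$a_e^2=\sum_{S\subseteq V\setminus\{x,y\}}\Big(\sqrt{\mu(S\cup\{x\})}-\sqrt{\mu(S\cup\{y\})}\Big)^2.$$

Taking $\psi=\sqrt\mu$ shows that

$$I_k=\min\Big\{\sum_ec_ea_e^2:\ \mu\text{ is supported on the }k\text{-subsets of }W\Big\}.\tag{4}$$

If $D$ is an event and $D'$ is its image under $\sigma_e$, then

$$\big|\sqrt{\mu(D)}-\sqrt{\mu(D')}\big|\le\big|\sqrt{\mu(D\setminus D')}-\sqrt{\mu(D'\setminus D)}\big|\le a_e.\tag{5}$$

The first inequality is concavity of the square root. The second is the triangle inequality in $\ell^2$. Indeed, $\sigma_e$ maps $D\setminus D'$ onto $D'\setminus D$, and each pair $\{S\cup\{x\},S\cup\{y\}\}$ is used at most once. Inequality (5) is a discrete form of the Hoffmann-Ostenhof inequality [12].

**Theorem 2.** The sequence $I_0,\dots,I_n$ is convex, and $kI_1\le I_k\le kr/n$. If the network stays connected when $i$ is removed, then also:

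1. For each $S\subseteq W$, the probability $\mathbb P(U=S)$ has exponent $I_{|S|}$.
2. For $k\ge2$ we have $I_k>kI_1$, unless $c_{xi}$ is the same for all $x\in W$.

Convexity is a short consequence of the theory of stable polynomials [13], [14]. A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. We use the following theorem of Borcea, Brändén and Liggett [13]. If $F$ is stable and of degree at most one in each variable, and $F'$ is $F$ with two variables exchanged, then every convex combination of $F$ and $F'$ is stable.

*Proof:* Let $S_t$ be the set of positions of the observations not yet seen by $i$, and let $F_t(z)=\mathbb E\prod_{x\in S_t}z_x$. The polynomial $F_0=\prod_{x\in W}z_x$ is stable.

Running a single link inside $W$ for a fixed time preserves stability, by the quoted theorem. Running a link $xi$ substitutes $(1-u)z_x+u$ for $z_x$, with $0\le u<1$, which also preserves stability. By the Lie–Trotter formula and Hurwitz's theorem, $F_\gamma$ is stable.

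Hence $F_\gamma(1+z,\dots,1+z)=\sum_kB_kz^k$ has only real zeros, and Newton's inequalities give $B_k^2\ge B_{k-1}B_{k+1}$. Letting $\gamma\to\infty$ in (3) proves convexity. The two bounds follow from $I_0=0$ and $I_n=r$.

Under the connectivity assumption, $H_k$ is irreducible and its minimizer $\psi$ is strictly positive. Thus $\mathbb P(S\subseteq U)$ is of order $e^{-\gamma I_k}$ when $|S|=k$. Claim 1 follows from (2), because $I_{k+1}\ge I_k+I_1$ for $k<n$.

For Claim 2, take $\mu=\psi^2$. By (5),

$$a_{xy}\ge\big|\sqrt{p_x-m_{xy}}-\sqrt{p_y-m_{xy}}\big|\ge\big|\sqrt{p_x}-\sqrt{p_y}\big|,$$

so $I_k\ge\mathcal E(\sqrt p)\ge kI_1$. For $k\ge2$ we have $m_{xy}>0$ on $W$. Equality therefore forces $\sqrt p$ to be constant on $W$ and to be an eigenvector of $H_1$. Since $(H_1\mathbf 1)_x=c_{xi}$, these rates must all be equal. ∎

## IV. The Exponents on an Arbitrary Network

Fix $1\le k\le n$, and let $\theta$ be a minimizer for $J(k)$. For $e=xy$, write $\delta_e=|\theta_x-\theta_y|$. Define

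$$\kappa=\frac{\sum_ec_e\delta_e^4}{\sum_ec_e\delta_e^2}.$$

This is the mean squared drop of $\theta$ across a link, with links weighted by their share of the energy.

**Theorem 3.** For every connected network with asynchronous gossip, and every $1\le k\le n$,

$$\frac4{\pi^2}J(k)\le I_k\le J(k),\tag{6}$$

$$\frac\kappa5\le1-\frac{I_k}{J(k)}\le170\,\kappa^{1/4}.\tag{7}$$

Consequently, along any sequence of networks, sensors and values of $k$, we have $I_k/J(k)\to1$ if and only if $\kappa\to0$. Both constants in (6) are best possible.

The condition can often be checked without solving (1), since

$$\kappa\le\max_e\delta_e^2\le J(k)/c_{\min}.\tag{8}$$

In particular, the program is asymptotically exact whenever its value is small compared with the rate of every link.

The upper bound in (7) cannot be proved one link at a time. If $p_x$ and $p_y$ are near $1/2$ and exactly one of $x,y$ is always occupied, then $a_{xy}^2$ can be about half of $(\varphi_x-\varphi_y)^2$. We will show that such correlations cannot persist along a path on which the $a_e$ are small.

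### A. The Universal Bounds

Let $\mu_\theta$ include each $x$ independently with probability $\sin^2\theta_x$. For this measure, $a_e=\sin\delta_e$ and the mean of $|S|$ is $k$. Split $\sum_ec_ea_e^2$ according to $|S|$ and apply (4) to each part. Theorem 2 and Jensen's inequality then give

$$\sum_ec_e\sin^2\delta_e\ge\sum_j\mu_\theta(|S|=j)\,I_j\ge I_k.$$

Since $\sin^2t\le t^2-t^4/5$ on $[0,\pi/2]$, this proves the upper bound in (6) and the lower bound in (7).

Now take any $\mu$, and write $\Delta_e=|\varphi_x-\varphi_y|$. By (5), both $|\sin\varphi_x-\sin\varphi_y|$ and $|\cos\varphi_x-\cos\varphi_y|$ are at most $a_e$. Adding squares gives $\sqrt2\sin(\Delta_e/2)\le a_e$. As $\Delta_e\le\pi/2$, it follows that

$$\Delta_e\le\tfrac\pi2a_e.\tag{9}$$

For a minimizer in (4), the function $\varphi$ is feasible in (1). Hence $J(k)\le\mathcal E(\varphi)\le\frac{\pi^2}4I_k$.

For a star with center $i$ and equal rates, $I_k=kr/n$ and $J(k)=r\arcsin^2\sqrt{k/n}$. The choices $k=n$ and $k=o(n)$ show that neither constant in (6) can be improved.

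### B. An Inequality Along Paths

**Theorem 4.** Let $\mu$ be any probability measure on subsets of $W$, and let $P$ be a simple path from $x$ to $i$. Then

$$\varphi_x\le\sum_{e\in P}a_e+38\sum_{e\in P}a_e^{3/2}.\tag{10}$$

So the factor $\pi/2$ in (9) disappears along a path to $i$, up to a term of higher order.

*Proof:* We first consider a block of $K$ consecutive links, with total $\ell=\sum a_e$. We claim that every link of the block satisfies

$$\Delta_e\le a_e\,(1+4/K+17\ell).\tag{11}$$

By (5), the values $\sqrt{p_u}$ at the $K+1$ nodes of the block differ by at most $\ell$. Hence the values $p_u$ differ by at most $2\ell$. Any pair of distinct nodes can be moved to any other pair along the block, without collision, with each member crossing each link at most once. So (5) also shows that the values $\sqrt{m_{uv}}$ differ by at most $2\ell$.

Let $\bar p$ and $\bar m$ be the averages over the nodes and over the pairs of the block. The number $X$ of occupied nodes satisfies $\mathbb E[X(X-1)]\ge\mathbb EX(\mathbb EX-1)$. This gives $\bar m\ge\bar p(\bar p-1/K)$, and hence $\sqrt{\bar m}\ge\bar p-1/K$.

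Take a link $e=uv$ of the block with $p_u\le p_v$, and put $\epsilon=1/K+4\ell$. The preceding estimates give $\sqrt{m_{uv}}\ge p_v-\epsilon$. Therefore

$$m_{uv}\ge p_u(p_v-2\epsilon).$$

This is trivial if $p_v\le2\epsilon$, and otherwise it follows from $(p_v-\epsilon)^2\ge p_v(p_v-2\epsilon)$.

Thus $d:=p_up_v-m_{uv}$ is at most $2\epsilon p_u$. Replacing $S$ by its complement preserves $d$ and every $a_e$, so the same argument gives

$$d\le2\epsilon\min(p_u,1-p_v).$$

If $p_v-p_u>1/2$, then $\ell>1/4$ and (11) follows from (9). If $p_v=p_u$, there is nothing to prove. In the remaining case $\max(p_u,1-p_v)\ge1/4$, and so

$$d\le8\epsilon\,p_u(1-p_v)\le8\epsilon\,p_v(1-p_u).$$

Since $p_u-m_{uv}=p_u(1-p_v)+d$ and $p_v-m_{uv}=p_v(1-p_u)+d$, we get

$$\sqrt{p_v-m_{uv}}+\sqrt{p_u-m_{uv}}\le(1+4\epsilon)\sin(\varphi_u+\varphi_v).$$

By (5), the difference of these square roots is at most $a_e$. The product of their sum and their difference is

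$$p_v-p_u=\sin\Delta_e\,\sin(\varphi_u+\varphi_v).$$

Hence $\sin\Delta_e\le(1+4\epsilon)a_e$. Finally, (9) gives $\Delta_e-\sin\Delta_e\le\Delta_e^3/6\le a_e^3\le a_e\ell$. This proves (11).

We now choose the blocks. For any block, put $T=\sum a_e^{3/2}$. Jensen's inequality gives $T\ge\ell^{3/2}K^{-1/2}$. Consequently,

$$\ell/K\le T\ \text{ if }K\ell\ge1,\qquad \ell^2\le T\ \text{ if }K\ell\le1.\tag{12}$$

Starting from $x$, repeatedly cut off the shortest block with $K\ell\ge1$. The second part of (12) applies both to the last link of such a block and to the rest of it, so $\ell^2\le2T$. By (11), the change of $\varphi$ across the block is at most

$$\ell+4\ell/K+17\ell^2\le\ell+38T.$$

A final block with $K\ell<1$ may remain, ending at $i$. Since $p_i=0$, inequality (5) bounds $\varphi$ at its other end by $\arcsin\ell\le\ell+\ell^2\le\ell+T$. Adding over the blocks proves (10). ∎

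### C. Completion of the Proof of Theorem 3

It remains to prove the upper bound in (7). It is trivial for $k=n$, where $\kappa=\pi^2/4$. Let $k<n$, and let $\mu$ be a minimizer in (4).

*Step 1: The optimal current.* Let $h>0$ be a subgradient of $J$ at $k$. Then $\theta$ minimizes $\mathcal E(\theta)-h\sum_x\sin^2\theta_x$ over all real functions vanishing at $i$. Hence

$$\sum_yc_{xy}(\theta_x-\theta_y)=h\sin\theta_x\cos\theta_x,\qquad x\in W.\tag{13}$$

If $x\in W$ has $\theta_x\in\{0,\pi/2\}$, then (13) forces all its neighbors to have the same value. Thus $\theta<\pi/2$ everywhere, since the value $\pi/2$ would propagate to $i$. Also, every link meeting $Z=\{x\in W:\theta_x=0\}$ has both ends in $Z\cup\{i\}$.

For $f$ supported on $Z$, the second-order condition for a minimum gives $h\sum_xf_x^2\le\mathcal E(f)$. Taking $f=\sqrt p\,\mathbf 1_Z$ and using (5), we obtain

$$h\sum_{x\in Z}p_x\le\sum_{e:\,\delta_e=0}c_ea_e^2.\tag{14}$$

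Send a current $c_e\delta_e$ along each link, toward smaller $\theta$. This flow is acyclic, and by (13) its only sink is $i$. It therefore decomposes into paths $P$ ending at $i$, along which $\theta$ strictly decreases, with weights $w_P>0$ satisfying

$$\sum_{P\ni e}w_P=c_e\delta_e,\qquad\sum_{P\text{ starts at }x}w_P=h\sin\theta_x\cos\theta_x.\tag{15}$$

*Step 2: One path.* We claim that a path $P$ of this decomposition, starting at $x$, satisfies

$$t_x:=\theta_x+\frac{p_x-\sin^2\theta_x}{\sin\theta_x\cos\theta_x}\le\sum_{e\in P}\Big(\frac{a_e^2}{\delta_e}+170\,a_e^{3/2}\Big).\tag{16}$$

Put $\ell=\sum_Pa_e$ and $T=\sum_Pa_e^{3/2}$. Since $\sum_P\delta_e=\theta_x$, Cauchy–Schwarz gives $\ell^2\le\theta_x\sum_Pa_e^2/\delta_e$. It therefore suffices to prove

$$\theta_xt_x\le\ell^2+170\,\theta_xT.\tag{17}$$

The function $\Phi(p)=\arcsin^2\sqrt p=p+p^2/3+\cdots$ has nonnegative Taylor coefficients. Its tangent at $p_0=\sin^2\theta_x$, evaluated at $p_x$, equals $\theta_xt_x$. Thus $\theta_xt_x\le\varphi_x^2$, which proves (17) if $\varphi_x\le\ell$.

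Suppose instead that $\varphi_x>\ell$, and put $u=\min(1,2p_0/p_x)$. For $j\ge2$, the tangent to $p^j$ at $p_0$, evaluated at $p_x$, is at most $up_x^j$. If $u=1$, this is convexity. Otherwise $p_0/p_x<1/2$, and the tangent is at most $jp_0^{j-1}p_x\le2p_0p_x^{j-1}$. Summing the series gives

$$\theta_xt_x\le(1-u)p_x+u\varphi_x^2.$$

By (5), $p_x\le\ell^2$. Since $\ell<\varphi_x\le\frac\pi2\sqrt{p_x}$, Theorem 4 gives

$$\varphi_x^2-\ell^2\le38T\cdot\pi\sqrt{p_x}.$$

Finally, $u\le\sqrt u\le\theta_x\sqrt{2/p_x}$. As $38\sqrt2\,\pi<170$, inequality (17) follows.

*Step 3: Summation.* Multiply (16) by $w_P$ and sum over the paths, using (15). The terms $\theta_x=\sum_P\delta_e$ add up to $J(k)$. Since $\sum_xp_x=\sum_x\sin^2\theta_x=k$, we obtain

$$J(k)-h\sum_{x\in Z}p_x\le\sum_{e:\,\delta_e>0}c_ea_e^2+170\sum_ec_e\delta_ea_e^{3/2}.$$

Adding (14) and applying Hölder's inequality yields

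$$J(k)-I_k\le170\Big(\sum_ec_e\delta_e^4\Big)^{1/4}I_k^{3/4}\le170\,\kappa^{1/4}J(k).$$

This completes the proof of Theorem 3. ∎

## V. Joint Analysis of the Two Layers

A longer sampling interval allows more rounds of gossip, and also lets each sensor collect more signal energy. To model both effects, let the observations be $\mathcal N(0,1)$ before the change and $\mathcal N(\sqrt{8b\gamma},1)$ from the change on, with $b>0$ fixed. As in [1], they are independent given the change time $\lambda$, which is geometric with parameter $\rho\in(0,1)$. Gossip is independent across periods and independent of the data and of $\lambda$.

For a fixed delay cost $w>0$, the optimal Bayes risk is

$$R_\gamma=\inf_\tau\big\{\mathbb P(\tau<\lambda)+w\,\mathbb E(\tau-\lambda)^+\big\},$$

where $\tau$ ranges over the stopping times available to sensor $i$.

**Theorem 5.** For every protocol,

$$\lim_{\gamma\to\infty}-\frac1\gamma\ln R_\gamma=F(b):=\min_{0\le k\le n}\{I_k+b(N-k)\}.\tag{18}$$

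The centralized exponent is $bN$. Under asynchronous gossip, sensor $i$ attains it if and only if $b\le I_1$.

The ratio of the distributed to the centralized Kullback–Leibler number of [1] tends to one for every $b$, so it does not reveal this threshold. A threshold of a similar kind, for hypothesis testing by running consensus, was found in [15].

*Proof:* Let $G$ be the standard normal tail function. Based on one period, the likelihood ratio test with threshold one has both error probabilities equal to

$$\varepsilon=\mathbb E\,G\big(\sqrt{2b\gamma(N-|U|)}\big)\le\tfrac12.$$

No test has a smaller sum of error probabilities.

Stopping the first time this test declares a change gives false alarm probability at most $\varepsilon/\rho$ and mean delay at most $\sum_{j\ge1}\varepsilon^j\le2\varepsilon$. Conversely, for any $\tau$, the event $\{\tau\le1\}$ is a test based on the first period. Hence

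$$2\min(1-\rho,w\rho)\,\varepsilon\le R_\gamma\le(\rho^{-1}+2w)\,\varepsilon.$$

The number $\varepsilon$ lies between the maximum and the sum, over $k$, of

$$\mathbb P(|U|\ge k)\,G\big(\sqrt{2b\gamma(N-k)}\big).$$

Now (2) and $\ln G(t)\sim-t^2/2$ give (18). The centralized case is $U=\emptyset$.

Finally, $F(b)=bN$ exactly when $b\le\min_{k\ge1}I_k/k$. For asynchronous gossip this minimum is $I_1$, by Theorem 2. ∎

## VI. Examples

### A. Two-Dimensional Sensor Fields

Let $g$ be the spectral gap of $\bar{\mathbf A}$. Thus $\mathcal E(f)\ge g\sum_x(f_x-\bar f)^2$, where $\bar f$ is the average of $f$.

**Corollary 6.** Consider asynchronous networks with $N\to\infty$, $I_1/g\to0$ and $NI_1/c_{\min}\to0$. If $k/N\to s\in(0,1)$, then

$$\frac{I_k}{kI_1}\longrightarrow\frac{\arcsin^2\sqrt s}{s}.\tag{19}$$

The limit increases from $1$ to $\pi^2/4$ as $s$ goes from $0$ to $1$. It measures the gain over observations that travel independently.

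*Proof:* Jensen's inequality gives $J(k)\ge I_1\sum_x\theta_x^2\ge NI_1\Phi(k/N)$.

Conversely, take $f\ge0$ with $f_i=0$, $\sum_xf_x^2=N$ and $\mathcal E(f)=NI_1$. Then $N^{-1}\sum_x(f_x-\bar f)^2\le I_1/g\to0$, and so $\bar f\to1$. For $\arcsin\sqrt s<t<\pi/2$, it follows that

$$N^{-1}\sum_x\sin^2(tf_x)\to\sin^2t>s.$$

Since $J$ is increasing, eventually $J(k)\le t^2NI_1$. Thus $J(k)\sim NI_1\Phi(s)=o(c_{\min})$, and (7) and (8) give (19). ∎

The hypotheses hold for any sensor of a square grid with arbitrary link rates in $[c,Cc]$, where $C$ is fixed. Indeed, $g$ is of order $c/N$, and the test function $\ln(1+\operatorname{dist}(x,i))$ gives $I_1=O(c/(N\ln N))$. The rates need no periodicity or ergodicity.

### B. The Cost of Synchronization

Take a ring with $N\ge4$ even, and choose one of its two perfect matchings uniformly in each round. They generate a dihedral group of order $N$, which acts simply transitively on the nodes. After $m$ rounds, sensor $i$ holds the observation from $\mathbf A(1)\cdots\mathbf A(m)\,i$. Hence $N-|U|$ is the size of the range of a unit-rate simple random walk on an $N$-cycle.

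Missing at least $k$ observations means that this walk stays in an arc of $N-k$ nodes. Therefore

$$I_k=1-\cos\frac{\pi}{N-k+1}.$$

Taking $k=N/2$ in Theorem 5 shows that the centralized exponent is lost once $b>4\pi^2/N^3$. Asynchronous gossip with the same link rates retains it up to $b=1-\cos(\pi/N)\sim\pi^2/(2N^2)$. The two protocols have the same distributed Kullback–Leibler number, yet their thresholds differ by a factor of at least order $N$.

## VII. Conclusion

For asynchronous gossip on any network, the convex program (1) gives the exponent of missing $k$ observations within the sharp factor $\pi^2/4$. It is asymptotically exact precisely when links with a non-negligible drop of the optimal profile carry a vanishing share of its energy. These exponents determine the Bayes risk exponent when sensing and communication grow together. We have not optimized the constant $170$, and we do not know the best power of $\kappa$ in the upper bound of (7).
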